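# Space-Efficient Density Estimation in a Single Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Guha and McGregor that a density with $k$ linear pieces can be learned to $L_1$ error $\epsilon$ in one pass over $\tilde O(k^2/\epsilon^4)$ independent samples, using $\tilde O(k)$ space. We give a short proof that quotes nothing except the Chernoff bound. The algorithm moves along the line once, weighs one small interval at a time, and extends a least-squares line for as long as it fits. A minor variation reduces the number of samples to $\tilde O(k/\epsilon^4)$ within the same space bound.

## 1 Introduction

A density with $k$ linear pieces is described by $O(k)$ numbers, but learning it accurately takes many more samples than that. Must the learner remember those samples? Guha and McGregor [10, Theorem 5] showed that it need not: memory close to the size of the description is enough.

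Their proof builds on work of Chang and Kannan [7] and works from the top down. It splits the line using the quantile summary of Greenwald and Khanna [8], tests each part for linearity using Indyk's $L_1$ sketch [12], and recurses on the parts that fail. An induction over the phases controls the masses of the parts and the accuracy of the tests. Finally, a dynamic program reduces the number of pieces to $k$. We show that all of these ingredients can be removed.

**Data Stream Model:** The learner knows $k$ and reads independent samples from the unknown density, once and in order. It is charged for the number of samples and for the memory it uses. Since every part of the stream has the same distribution, different parts can be spent on different regions of the line.

**Example 1 (Weighing Intervals).** *One counter and $\tilde O(k/\epsilon^3)$ samples suffice to estimate the mass of an interval to within $\epsilon^2/k$, provided that this mass is $O(\epsilon/k)$. About $k/\epsilon$ such intervals cover the line. Weighing all of them, one after another, therefore takes $\tilde O(k^2/\epsilon^4)$ samples, which is the number allowed in [10].*

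So there is no need to search for the breakpoints. The remaining obstacle is that $k/\epsilon$ weights do not fit in memory. We produce them from left to right and compress them as they arrive.

**Related Areas:** The closest work is [7, 10], and we know of no other proof of the one-pass theorem. Chang [6] treats a multi-pass version in higher dimensions. Later algorithms for piecewise-polynomial densities [2, 5, 11] use an optimal or nearly optimal number of samples, but they work with a stored sample and do not give an $\tilde O(k)$ space bound. See [3] for a survey of inference with limited memory.

The individual devices in our proof are known. Our contribution is to combine them into a proof of this theorem.

- Giving up $O(k)$ intervals of mass $O(\epsilon/k)$, and comparing densities through their masses on a fine partition, both come from [7, 10].
- Cutting the line at evenly spaced order statistics, and exploiting the small number of sign changes in a difference of piecewise polynomials, are standard in density estimation [2, 5].
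- Devoting fresh samples to each part of the domain appears in the frequency-moment algorithm of [10], and in [1].
- Growing a segment until it no longer fits is the classical sliding-window method for time series (see [14]). Greedy segmentation and running sums for squared error are also familiar from histogram construction [4, 9].

**Our Results:** We learn a $k$-linear density with probability at least $1-\delta$ using $O(k^2\epsilon^{-4}\log\frac{k}{\epsilon\delta})$ samples and $O(k+\log\frac{k}{\epsilon\delta})$ space (Theorem 3). The output is itself a $k$-linear density, and the range of the distribution need not be known. Weighing several intervals at once then trades space for samples (Theorem 4). We do not address the separate multi-pass result of [10] for adversarially ordered streams.

## 2 Notation and Preliminaries

For a function $f$ and an interval $I$, write $f(I)=\int_I f$ and $\|f\|=\int_{\mathbb R}|f|$. We take $0<\epsilon,\delta\le 1/2$, and $\tilde O$ hides factors polylogarithmic in $k$, $1/\epsilon$ and $1/\delta$.

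As in [10], a function is *$k$-linear* if its support can be divided into at most $k$ intervals, called *pieces*, on each of which it has the form $\alpha x+\beta$. The pieces need not be adjacent. Throughout, $D$ is the unknown $k$-linear density. With probability one, the samples are distinct and lie in pieces of $D$, and we assume that this is so.

A sample or other stored number occupies one unit of space. We apply only comparisons and the four arithmetic operations to the data.

We quote one result, which follows directly from [13, Theorem 2.1].

**Theorem 1 (Chernoff Bound).** *If $Z$ is binomial with $E[Z]\le\nu$, and $0<\lambda\le\nu$, then*
$$\Pr\big[\,|Z-E[Z]|\ge\lambda\,\big]\le 2e^{-\lambda^2/(3\nu)}.$$

## 3 Learning Piecewise-Linear Densities

Cut points $a_1<\dots<a_q$ divide the line into *cells* $(a_{i-1},a_i]$, for $2\le i\le q$, and two *tails* $(-\infty,a_1]$ and $(a_q,\infty)$. We first give a deterministic procedure that recovers $D$ from approximate masses of the cells. We then obtain the cells and their masses from the stream.

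**The Merge Algorithm:** The cells arrive from left to right, each cell $I$ carrying an estimate $y_I\ge0$ of $D(I)$. Fix a tolerance $\eta>0$. A *fit* for a set $R$ of consecutive cells is a function $\ell(x)=\alpha x+\beta$ that is nonnegative on these cells and satisfies
$$\sum_{I\in R}\big(\ell(I)-y_I\big)^2\le |R|\,\eta^2. \tag{1}$$
The algorithm in Fig. 1 keeps adding cells to $R$ while a fit exists. When a cell cannot be added, the algorithm drops it and starts afresh.

> **Algorithm** *Merge*$(\eta)$
>
> **Input:** pairs $(I,y_I)$, in left-to-right order
>
> 1. $R\leftarrow\emptyset$ and $h\leftarrow 0$
> 2. **for** each pair $(I,y_I)$:
> 3. $\quad$ **if** $R\cup\{I\}$ has a fit $\ell$ **then** add $I$ to $R$ and set $h\leftarrow\ell$ on all cells of $R$
> 4. $\quad$ **else** drop $I$ and set $R\leftarrow\emptyset$
> 5. **return** $h$

Figure 1: Turning weighed cells into a piecewise-linear function.

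**Theorem 2 (The *Merge* Algorithm).** *Suppose that there are at most $n$ cells, that all cut points lie in pieces of $D$, and that*

*(a) every cell and both tails have mass at most $\mu$ under $D$;*

*(b) $|y_I-D(I)|\le\eta$ for every cell $I$.*

*Then Merge drops fewer than $k$ cells, uses $O(k)$ space, and returns a nonnegative $k$-linear function $h$ with*
$$\|h-D\|\le 2n\eta+7k\mu .$$

*Proof.* Call a cell *crossing* if its endpoints lie in different pieces of $D$. At most $k-1$ cells are crossing. If $R\cup\{I\}$ contains no crossing cell, then it lies within one piece, and by (b) the linear function that equals $D$ on that piece is a fit. Hence, whenever a cell $I$ is dropped, $R\cup\{I\}$ contains a crossing cell. These sets are disjoint for different drops, so at most $k-1$ cells are dropped. The kept cells therefore form at most $k$ maximal *runs* of consecutive cells. The function $h$ equals a fit on each run and is zero elsewhere, so it is nonnegative and $k$-linear.

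On each run $R$, Eq. 1 and the Cauchy–Schwarz inequality give $\sum_{I\in R}|h(I)-y_I|\le|R|\eta$. Summing over the runs and using (b),
$$\sum_{I\text{ kept}}|h(I)-D(I)|\le 2n\eta. \tag{2}$$

Call a kept cell *mixed* if $h-D$ takes both positive and negative values on it. For a kept cell that is not mixed, $\int_I|h-D|=|h(I)-D(I)|$. For a mixed cell, nonnegativity and (a) give
$$\int_I|h-D|\le h(I)+D(I)\le|h(I)-D(I)|+2\mu .$$
Deleting the crossing cells from the runs leaves at most $2k-1$ stretches of consecutive cells. On each stretch $h-D$ is linear, so at most one of its cells is mixed. Counting the crossing cells as well, at most $3k-2$ cells are mixed. Finally, $h$ vanishes on the dropped cells and the tails, which are at most $k+1$ intervals of mass at most $\mu$ each. With Eq. 2, this yields
$$\|h-D\|\le 2n\eta+2(3k-2)\mu+(k+1)\mu\le 2n\eta+7k\mu .$$

It remains to see that the cells of $R$ need not be stored. For $I=(a,b]$ we have $\ell(I)=\alpha(b^2-a^2)/2+\beta(b-a)$. Thus the left side of Eq. 1 is a quadratic polynomial in $(\alpha,\beta)$ whose six coefficients are running sums. We store these sums, the count $|R|$, and the two outer endpoints of $R$.

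A single cell always has a constant fit. With two or more cells the quadratic is strictly convex, because the cells have distinct midpoints. Nonnegativity at the two outer endpoints confines $(\alpha,\beta)$ to a wedge. The minimum over this wedge is either the unconstrained minimum or lies on one of the two boundary rays. So Line 3 takes $O(1)$ arithmetic operations. Storing $h$ takes four numbers per run. □

**The Learning Algorithm:** The learner, given in Fig. 2, reads two blocks of samples per round. The first block locates the next cut point, and the second weighs the new cell. The parameters are
$$n=\Big\lceil\frac{112k}{\epsilon}\Big\rceil,\qquad \mu=\frac4n,\qquad \eta=\frac{\epsilon}{8n},\qquad L=\Big\lceil\ln\frac{4n^2}{\delta}\Big\rceil,\qquad t=6L .$$

> **Algorithm** *Sweep*$(k,\epsilon,\delta)$
>
> **Input:** a stream of samples, read as consecutive blocks $X_1,Y_1,\dots,X_n,Y_n$, where $|X_i|=2tn$ and $|Y_i|=M:=\lceil 3\mu L/\eta^2\rceil$
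>
> 1. $a_0\leftarrow-\infty$
> 2. **for** $i=1,\dots,n$:
> 3. $\quad$ Among the elements of $X_i$ that exceed $a_{i-1}$, let $a_i$ be the $3t$-th smallest. If there are fewer than $3t$ such elements, leave the loop.
> 4. $\quad$ **if** $i\ge2$ **then** pass $I=(a_{i-1},a_i]$ and $y_I=|Y_i\cap I|/M$ to *Merge*$(\eta)$
> 5. **return** $\hat D=h/\|h\|$, where $h$ is the output of *Merge*

Figure 2: Learning $D$ in one sweep.

If *Merge* drops a $k$-th cell or returns $h=0$, the learner halts with an arbitrary linear density. Its resource bounds then hold on every execution.

**Lemma 1.** *With probability at least $1-\delta$, the cut points and estimates produced by Sweep satisfy (a) and (b).*

*Proof.* For the analysis, divide the line into $n$ intervals of mass exactly $1/n$, called *slices*. Each slice receives $2t$ elements of $X_i$ in expectation. By Theorem 1 with $\nu=2t$ and $\lambda=t$, except with probability $2n^2e^{-L}$, every slice receives more than $t$ and fewer than $3t$ elements of every $X_i$. Fix blocks $X_1,\dots,X_n$ with this property. They determine the cut points.

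Each interval $(a_{i-1},a_i]$, including the left tail, holds exactly $3t$ elements of $X_i$. It cannot lie within one slice, so it contains one of the $n-1$ boundaries between slices. Hence there are at most $n-1$ cut points, and the loop is left at Line 3. At that point the right tail holds fewer than $3t$ elements of the current block.

Thus each cell or tail holds at most $3t$ elements of some $X_i$. It therefore contains at most two whole slices and meets at most four. Its mass is at most $4/n=\mu$, which proves (a).

The blocks $Y_i$ are independent of the blocks we have fixed. So for each cell $I$, the count $My_I$ is binomial with mean $M\cdot D(I)\le M\mu$. By Theorem 1 with $\nu=M\mu$ and $\lambda=M\eta$, condition (b) fails for $I$ with probability at most $2e^{-M\eta^2/(3\mu)}\le2e^{-L}$. The total failure probability is at most $(2n^2+2n)e^{-L}\le\delta$. □

The main theorem now follows.

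**Theorem 3 (The *Sweep* Algorithm).** *For every $k$-linear density $D$, with probability at least $1-\delta$, Sweep returns a $k$-linear density $\hat D$ with $\|\hat D-D\|\le\epsilon$. It makes one pass over $O(k^2\epsilon^{-4}\log\frac{k}{\epsilon\delta})$ samples and uses $O(k+\log\frac{k}{\epsilon\delta})$ space.*

*Proof.* By Lemma 1 and Theorem 2, with probability at least $1-\delta$ the function $h$ is nonnegative and $k$-linear, and
$$\|h-D\|\le 2n\eta+7k\mu=\frac\epsilon4+\frac{28k}{n}\le\frac\epsilon2 .$$
In that case $\big|\|h\|-1\big|\le\epsilon/2$. So $\hat D$ is a $k$-linear density, $\|\hat D-h\|=\big|1-\|h\|\big|\le\epsilon/2$, and $\|\hat D-D\|\le\epsilon$.

The number of samples is at most $n(2tn+M)=O(n^2L/\epsilon^2)$. Line 3 retains only the $3t$ smallest eligible elements seen so far, and Line 4 needs one counter. Only the two most recent cut points are needed. Together with *Merge*, the space is $O(k+L)$. □

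**Remark:** One round can serve $B$ cells. From $X_i$, retain the $3tB$ smallest elements that exceed the latest cut point, or all of them if there are fewer. Make every $3t$-th retained element a cut point. Weigh the new cells on $Y_i$ using $B$ counters, and pass them to *Merge* in order. Stop after the first round that yields fewer than $B$ cut points.

Each cell and the left tail still hold exactly $3t$ elements of a single block $X_i$, and the right tail holds fewer. The proof of Lemma 1 therefore applies unchanged. Its bound of $n-1$ cut points shows that the loop can be limited to $\lceil n/B\rceil$ rounds. Each round reads $O(nL/\epsilon^2)$ samples and uses $O(BL)$ working space, so we obtain the following.

**Theorem 4.** *For every integer $B\ge1$, the guarantee on $\hat D$ in Theorem 3 can be achieved in one pass using*
$$O\Big(\Big(1+\frac{k}{\epsilon B}\Big)\frac{kL}{\epsilon^3}\Big)\ \text{samples}\qquad\text{and}\qquad O(k+BL)\ \text{space},$$
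*where $L=O(\log\frac{k}{\epsilon\delta})$.*

Taking $B=k$ gives $\tilde O(k/\epsilon^4)$ samples and $\tilde O(k)$ space.

The statement of [10, Theorem 5] omits logarithmic factors from the sample bound, although its proof includes them. Taking $B=L$ covers that literal reading too. It uses $O(k+L^2)=\tilde O(k)$ space and $O(k^2\epsilon^{-4}+k\epsilon^{-3}\log\delta^{-1})$ samples, which is $O(k^2\epsilon^{-4})$ whenever $\delta\ge e^{-k/\epsilon}$. Table 1 summarizes the bounds and what each proof relies on.

| | Guha and McGregor [10] | Theorem 3 | Theorem 4, $B=k$ |
|---|---|---|---|
| Samples | $\tilde O(k^2\epsilon^{-4})$ | $O(k^2\epsilon^{-4}L)$ | $O(k\epsilon^{-4}L)$ |
| Space | $\tilde O(k)$ | $O(k+L)$ | $O(kL)$ |
| Quoted results | Chernoff bound, $L_1$ sketch, quantile summary | Chernoff bound | Chernoff bound |
| Method | recursive testing, then dynamic programming | one greedy sweep | one greedy sweep |

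Table 1: The one-pass bounds as stated, and the ingredients of their proofs.

## 4 Conclusions

The one-pass theorem of Guha and McGregor follows from two facts. Independent samples allow a learner to visit the cells of a fine partition in sorted order, and a constant number of running sums decide whether those cells still fit a line. The sweep discards most of the samples it reads, and this is why its dependence on the accuracy is $\epsilon^{-4}$. It would be interesting to know whether an equally short argument can reach $\tilde O(k/\epsilon^2)$ samples in $\tilde O(k)$ space.
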